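\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Absorbing a planted spread set into Bernoulli noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

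\begin{abstract}
Let $\bA$ be a $q$-spread random set with at most $k$ elements, and let $\bW$ be an independent $p$-biased random set. We prove that if $p\ge C_\epsilon q\log(2k)$, then the planted model $\bA\cup\bW$ can be coupled to lie inside a $(p+(1+\epsilon)q)$-biased random set, with failure probability exponentially small in $p/q$. This proves a conjecture of Tran (2026), with the optimal constant in the increment. The logarithm in the spread lemma therefore has to be paid only once. A union of conditionally spread sets, whose spread parameters are at most $q$ and sum to at most $\mu$, and whose size bounds sum to $k$, fits with probability $0.99$ in a random set of density $(1+\epsilon)\mu+C_\epsilon q\log(2k)$.

The proof is Bayesian. We cover a small part of the signal, and show that the posterior law of the remainder is more spread than the prior, up to an event of small probability. The tools are a multilevel form of a second moment argument of Li, a coupling with monotone posterior, and a one-sided hypercontractive inequality.
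\end{abstract}

\maketitle

\section{Introduction}

The spread lemma says that if a family of sets of size at most $k$ carries a $q$-spread probability measure, then a random set of density $Cq\log (2k)$ is likely to contain one of its members. It underlies the sunflower bound of Alweiss, Lovett, Wu and Zhang \cite{ALWZ} and the fractional Kahn--Kalai theorem of Frankston, Kahn, Narayanan and Park \cite{FKNP}. Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ} proved it by comparing two models from statistical inference. In the \emph{planted model} one observes the union of a spread signal with independent Bernoulli noise, and in the \emph{null model} one observes only noise.

This comparison raises a basic question: how much extra noise is the signal worth? More precisely, by how much must the density of the null model be raised for it to contain the planted model? Covering the signal by fresh noise can cost order $q\log k$, whereas the signal raises the marginal probability of each element by at most $q$. Tran \cite[Conjecture~4.1]{Tran} conjectured that $O(q)$ suffices as soon as the noise already present has density at least $Cq\log(2k)$. He reports having verified this for strongly Rayleigh laws and for laws with log-concave generating polynomials. To our knowledge the general case has remained open.

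In this paper we prove the conjecture, and we show that the increment can be taken to be $(1+\epsilon)q$. The proof does not use the spread lemma.

\subsection{The absorption theorem}
Let $X$ be a finite set. For a vector $q\in[0,1]^X$ and $S\subseteq X$, write $q^S=\prod_{x\in S}q_x$. Scalars are identified with constant vectors, and operations and inequalities on vectors are coordinatewise. Let $\Q_p$ be the law of the random set that contains each $x$ independently with probability $p_x$; a density larger than $1$ is read as $1$. Logarithms are natural, and $k$ is a positive integer.

\begin{definition}
A random set $\bA\subseteq X$ is \emph{$q$-spread} if $\PP(S\subseteq\bA)\le q^S$ for all $S\subseteq X$. For two random sets, or their laws, we write $\bY\preceq_\delta\bY'$ if they have a coupling with $\PP(\bY\not\subseteq\bY')\le\delta$.
\end{definition}

Thus a scalar $q$ corresponds to $1/R$ in \cite{MNSZ}. Gluing couplings shows that $\bY\preceq_\delta\bY'\preceq_{\delta'}\bY''$ implies $\bY\preceq_{\delta+\delta'}\bY''$. Throughout, $c$ is a universal positive constant; the proof allows $c=10^{-9}$.

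\begin{theorem}[absorption theorem]\label{thm:main}
Let $p,q,\epsilon\in(0,1]$. Suppose that $\bA$ is $q$-spread, that $|\bA|\le k$ almost surely, and that $\bW\sim\Q_p$ is independent of $\bA$. Then
\[
\bA\cup\bW\ \preceq_\delta\ \Q_{p+(1+\epsilon)(1-p)q}\,,
\qquad \delta=7k\exp(-c\epsilon^6p/q)\,.
\]
\end{theorem}

The case $\epsilon=1$ gives Tran's conjecture. It contains the spread lemma, since $\bA\subseteq\bA\cup\bW$. By \cite[Proposition~4.4]{Tran} it also implies the second Kahn--Kalai conjecture, a proof of which was already given in \cite{OAI}. The factor $1+\epsilon$ cannot be replaced by $1-\epsilon$, and noise of order $q\log k$ is necessary; see \S\ref{ss:sharp}. In statistical terms, an adversary who may only add elements can make the planted model $\delta$-close in total variation to the slightly denser null model.

We will prove a more general statement, which allows the densities to vary with $x$. It also shows that the increment is determined by the spread of the small subsets of $\bA$, provided the larger ones lose only a constant factor per element. For an integer $m\ge1$ and a real $L\ge1$, say that $\bA$ is \emph{$(q,m,L)$-spread} if
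\begin{equation}\label{e:spread}
\PP(S\subseteq\bA)\le \ell_S\,q^S\quad\text{for all }S\subseteq X,
\qquad\text{where }\ell_S=L^{\max\{|S|-m,\,0\}}\,.
\end{equation}

\begin{theorem}\label{thm:general}
Let $\epsilon\in(0,1]$, $1\le m\le k$, $L\ge1$ and $t>0$, and let $p,q\in[0,1]^X$ satisfy $p\ge tq$. Suppose that $\bA$ is $(q,m,L)$-spread, that $|\bA|\le k$ almost surely, and that $\bW\sim\Q_p$ is independent of $\bA$. Then
\[
\bA\cup\bW\ \preceq_\delta\ \Q_{p+(1+\epsilon)(1-p)q}\,,
\qquad \delta=7k\exp\Big(-c\epsilon^6(m/k)^4L^{-2}\,t\Big)\,.
\]
\end{theorem}

Theorem~\ref{thm:main} is the case $m=k$, $L=1$, $t=p/q$. The extra generality matters for a random perfect matching of a complete graph or hypergraph of fixed uniformity. There it gives an increment asymptotic to the one forced by counting edges, once $p$ is a large constant times the threshold for a perfect matching (Corollary~\ref{c:matching}).

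\subsection{Unions of conditionally spread sets}
The target in these theorems is again a product measure, so they can be applied repeatedly with the same noise. The result is an analogue, for stochastic domination, of Freedman's martingale inequality \cite{Freedman}. The main term is the sum of the conditional spread parameters, and the logarithm multiplies only the bound on a single step.

\begin{theorem}\label{thm:union}
Let $\cH_0\subseteq\cdots\subseteq\cH_N$ be a filtration of a finite probability space. For $1\le i\le N$, let $\bA_i$ be an $\cH_i$-measurable subset of $X$ with $|\bA_i|\le k_i$, where $k_i\ge1$ is a fixed integer. Suppose that $\bA_i$ is $q_i$-spread conditionally on $\cH_{i-1}$, for an $\cH_{i-1}$-measurable vector $q_i\in[0,1]^X$. Suppose also that there are constants $\bar q,\mu$ such that, almost surely, $q_i\le\bar q$ for all $i$ and $\sum_iq_i\le\mu$. Then for all $\epsilon,\delta\in(0,1]$, with $k=\sum_ik_i$,
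\[
\bA_1\cup\cdots\cup\bA_N\ \preceq_\delta\ \Q_p\,,
\qquad p=(1+\epsilon)\mu+\frac{\bar q}{c\epsilon^6}\log\frac{7k}{\delta}\,.
\]
\end{theorem}

For comparison, take $N$ independent $q$-spread sets. Applying the spread lemma to their union requires density of order $Nq\log k$, while Theorem~\ref{thm:union} requires $(1+\epsilon)Nq+O_\epsilon(q\log (2k))$.

Section~\ref{s:proof} contains the proofs. Section~\ref{s:comments} discusses the sources of the method, sharpness, and perfect matchings.

\section{Proof of Theorem~\ref{thm:general}}\label{s:proof}

The proofs in \cite{ALWZ,FKNP,MNSZ} proceed in rounds. Each round shrinks the uncovered set and preserves its spread parameter, so each round costs order $q$. Our rounds instead shrink the spread parameter, so that their costs form a geometric series.

Fix $1\le m\le k$, $L\ge1$ and $s\in(0,1/5]$, and put
\begin{equation}\label{e:constants}
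\gamma=\frac mk\,,\qquad
\lambda=e^{-\gamma s(1-2s)}\,,\qquad
\alpha=\frac{\gamma s^2}{6+\log L}\le\frac1{150}\,,\qquad
\beta=1+\alpha\,.
\end{equation}
Given $q\in(0,1]^X$ and $z\ge1$, define the scalar $\rho$ and the vectors $v,u,w$ by
\begin{equation}\label{e:densities}
\rho=\frac{\gamma s\alpha^2}{48Lz}\,,\qquad
v=\frac{\gamma sq}{1+\gamma sq}\,,\qquad
u=\frac v\rho\le\frac{48Lz}{\alpha^2}\,q\,,\qquad
w=\frac{u-v}{1-v}\,.
\end{equation}
If $u\le1$, then $0\le w\le u$, and the union of independent samples from $\Q_v$ and $\Q_w$ has law $\Q_u$. One round is described by the following statement.

\begin{theorem}\label{thm:round}
Assume $u\le1$, and let $\bA$ be $(q,m,L)$-spread with $|\bA|\le k$. There is a coupling of $\bA$ with $\bV\sim\Q_v$ that has the following property. Let $\bW\sim\Q_w$ be independent of $(\bA,\bV)$, and put $\bU=\bV\cup\bW$. Then there is a set $\bA^+\subseteq\bA$, determined by $(\bA,\bV,\bW)$, such that
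\begin{enumerate}[\upshape(i)]
\item $\PP(\bA^+\ne\bA\setminus\bV)\le4ke^{-z}$;
\item conditionally on $\bU$, the set $\bA^+$ is $(\lambda q,m,L)$-spread.
\end{enumerate}
\end{theorem}

The sparse set $\bV$ covers a small fraction of the signal. The remainder need not be well spread given $\bV$, and the purpose of $\bW$ is to hide $\bV$. We construct the coupling in \S\S\ref{ss:levels}--\ref{ss:monotone} and bound low moments of the posterior given $\bV$ in \S\ref{ss:moments}. In \S\ref{ss:hyper} we turn these into bounds on high moments of the posterior given $\bU$. The rounds are assembled in \S\ref{ss:iterate}.

\subsection{A multilevel coupling, by a second moment bound}\label{ss:levels}

Pad $\bA$ with dummy elements to size $k$, and choose $m$ of these $k$ elements uniformly at random. Let $\bB$ consist of the chosen elements of $\bA$. For $S\subseteq\bA$ we have
\begin{equation}\label{e:B}
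\PP(S\subseteq\bB\mid\bA)\le\gamma^{|S|}\,\one\{|S|\le m\}\,,
\qquad
\E\big[(1+s)^{-|S\cap\bB|}\,\big|\,\bA\big]\le\Big(1-\frac{\gamma s}{1+s}\Big)^{|S|}.
\end{equation}
For the second bound, note that the left side is the expected product of $|S|$ numbers drawn without replacement from $m$ copies of $1/(1+s)$ and $k-m$ copies of $1$. By Maclaurin's inequality, this is at most the $|S|$-th power of their average.

Fix $n\ge1$ with $2^nq_x\ge1$ for all $x$. Given $(\bA,\bB)$, let $\tau=(\tau_x)_{x\in\bA}$ have independent coordinates in $\{0,\ldots,n\}$, with
\[
\PP(\tau_x>j\mid\bA,\bB)=\frac{2^{-j}}{1+s\one\{x\in\bB\}}\qquad(0\le j<n)\,.
\]
Write $\omega=(\bA,\bB,\tau)$. Separately, let $\xi=(\xi_x)_{x\in X}$ have independent coordinates in $\{0,\ldots,n\}$, with laws determined by
\[
\frac1{\PP(\xi_x>0)}=1+\gamma sq_x\,,\qquad
\frac1{\PP(\xi_x>j)}-\frac1{\PP(\xi_x>j-1)}=2^jLq_x\qquad(1\le j<n)\,.
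\]
Every value of $\xi$ has positive probability, and $\bV=\{x:\xi_x=0\}$ has law $\Q_v$. Moreover,
\begin{equation}\label{e:xi}
\PP(\xi_x=j\mid\xi_x>0)\le2^jLq_x\qquad(1\le j\le n)\,.
\end{equation}
For $j<n$ this holds because $\PP(\xi_x=j)=2^jLq_x\,\PP(\xi_x>j-1)\,\PP(\xi_x>j)$. For $j=n$ it holds by the choice of $n$.

Call $\omega$ and $\xi$ \emph{compatible} if $\xi_x\le\tau_x$ for all $x\in\bA$. The next lemma extends to several levels the kernel argument of Li \cite{Li}, in the form used by Fang and Wang \cite{FW}.

\begin{lemma}\label{l:coupling}
There is a coupling under which $\omega$ and $\xi$ are almost surely compatible.
\end{lemma}

\begin{proof}
Let $\eta$ be any random variable in $\{0,\ldots,n\}$ with $\PP(\eta=n)>0$. Define functions on $\{0,\ldots,n\}$ by
\[
M^\eta_j(i)=\frac{\one\{i>j\}}{\PP(\eta>j)}\quad(-1\le j<n)\,,\qquad
d^\eta_j=M^\eta_j-M^\eta_{j-1}\quad(0\le j<n)\,.
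\]
The $M^\eta_j$ form a basis, $M^\eta_{-1}=1$, and $\E[M^\eta_i(\eta)M^\eta_j(\eta)]=1/\PP(\eta>\min\{i,j\})$. Hence $1,d^\eta_0,\ldots,d^\eta_{n-1}$ are orthogonal under the law of $\eta$, and
\[
\|d^\eta_j\|_2^2=\frac1{\PP(\eta>j)}-\frac1{\PP(\eta>j-1)}\,.
\]
Apply this to $\xi_x$, and to $\tau_x$ conditionally on $(\bA,\bB)$. For $x\in\bA$ we obtain
\begin{equation}\label{e:ratios}
\frac{\|d_0^{\tau_x}\|_2^2}{\|d_0^{\xi_x}\|_2^2}=\frac{\one\{x\in\bB\}}{\gamma q_x}\,,
\qquad
\frac{\|d_j^{\tau_x}\|_2^2}{\|d_j^{\xi_x}\|_2^2}\le\frac{2^{j-1}(1+s)}{2^jLq_x}\le\frac1{Lq_x}\quad(j\ge1)\,.
\end{equation}

Fix $(\bA,\bB)$. For $x\in\bA$, let $J_x$ be the linear map that sends $M_j^{\xi_x}$ to $M_j^{\tau_x}$ for every $j$. A function vanishing on $\{0,\ldots,i\}$ is a combination of the $M_j^{\xi_x}$ with $j\ge i$, so its image vanishes at $i$. Thus $(J_xg)(i)$ depends only on $g(0),\ldots,g(i)$. For $x\notin\bA$, let $J_xg=\E g(\xi_x)$. For a function $f$ on $\{0,\ldots,n\}^X$, let $Jf(\omega)$ be the value of $(\bigotimes_xJ_x)f$ at $\tau$. Then $Jf(\omega)$ is a linear combination of the values of $f$ at points compatible with $\omega$.

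Expand $f$ in the product basis:
\[
f=\sum_{S\subseteq X}\ \sum_{j\in\{0,\ldots,n-1\}^S}a_{S,j}\prod_{x\in S}d^{\xi_x}_{j_x}\,,
\qquad\text{so that}\qquad
Jf=\sum_{S\subseteq\bA}\ \sum_ja_{S,j}\prod_{x\in S}d^{\tau_x}_{j_x}\,.
\]
Given $(\bA,\bB)$, the terms of the second sum are orthogonal, and those with $S\ne\emptyset$ have mean zero. In particular $\E Jf=\E f$. Write $S_0=\{x\in S:j_x=0\}$. By \eqref{e:B} and \eqref{e:ratios}, the contribution of $(S,j)$ to $\E(Jf)^2$ is at most its contribution to $\E f^2$ multiplied by
\[
\frac{\PP(S\subseteq\bA,\ S_0\subseteq\bB)}{\gamma^{|S_0|}L^{|S\setminus S_0|}q^S}
\le\frac{\ell_S\,\one\{|S_0|\le m\}}{L^{|S\setminus S_0|}}\le1\,.
\]
Hence $\E(Jf)^2\le\E f^2$.

Now let $D$ be a set of values of $\xi$, and let $\Gamma(D)$ be the set of values of $\omega$ compatible with some point of $D$. For $f=\one_D$, the function $Jf$ vanishes outside $\Gamma(D)$. By Cauchy--Schwarz,
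\[
\PP(\xi\in D)^2=(\E Jf)^2\le\PP\big(\omega\in\Gamma(D)\big)\,\PP(\xi\in D)\,.
\]
Thus $\PP(\xi\in D)\le\PP(\omega\in\Gamma(D))$ for every $D$. This is Hall's condition, and the max-flow min-cut theorem gives the coupling.
\end{proof}

\subsection{A monotone posterior}\label{ss:monotone}

An arbitrary coupling could encode information about $\bA$ in the points of $\bV\setminus\bA$. We choose one in which an extra point outside a candidate signal never counts as evidence for that candidate.

\begin{lemma}\label{l:monotone}
The coupling in Lemma~\ref{l:coupling} can be chosen so that, for all $A,V\subseteq X$ and $y\notin A\cup V$,
\begin{equation}\label{e:monotone}
\PP\big(\bA=A\mid\bV=V\cup\{y\}\big)\le\PP(\bA=A\mid\bV=V)\,.
\end{equation}
\end{lemma}

\begin{proof}
In this proof $\omega$ and $\xi$ denote values of the random variables. Let $\nu$ be the law of $\xi$. The couplings $P$ supported on compatible pairs form a nonempty compact set. Choose one that minimizes
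\[
\sum_{\omega,\xi}\frac{P(\omega,\xi)^2}{\nu(\xi)}\,.
\]
Let $\omega=(A,B,\tau)$ and $y\notin A$. Let $\xi,\xi'$ agree off $y$, with $\xi'_y<\xi_y$. We claim that $P(\omega\mid\xi')\le P(\omega\mid\xi)$.

Suppose not. Then $\omega$ is compatible with $\xi'$, and hence with $\xi$, because $y\notin A$. Both conditional laws have total mass one, so some $\omega'$ satisfies $P(\omega'\mid\xi)>P(\omega'\mid\xi')$. This $\omega'$ is compatible with $\xi$, and hence with $\xi'$, because $\xi'\le\xi$. Move a small mass $h$ from $(\omega,\xi')$ to $(\omega,\xi)$, and the same mass from $(\omega',\xi)$ to $(\omega',\xi')$. This preserves compatibility and both marginals. The objective changes by
\[
2h\Big(P(\omega\mid\xi)-P(\omega\mid\xi')+P(\omega'\mid\xi')-P(\omega'\mid\xi)\Big)+O(h^2)\,,
\]
which is negative for small $h>0$. This contradiction proves the claim.

The laws of $\xi$ given $\bV=V\cup\{y\}$ and given $\bV=V$ are product measures that agree off $y$. The first has $\xi_y=0$ and the second has $\xi_y>0$. Averaging the claim over these laws and summing over $(B,\tau)$ gives \eqref{e:monotone}.
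\end{proof}

\subsection{Low moments of the posterior}\label{ss:moments}

Fix this coupling and put $\bT=\bA\setminus\bV$. For $S,Z,V\subseteq X$ define
\[
f_S^Z(V)=\PP\big(S\subseteq\bT,\ Z\subseteq\bA\ \big|\ \bV=V\cup Z\big)\,.
\]
This depends on $V$ only through $V\setminus Z$, and it vanishes if $S$ meets $V\cup Z$. For $y\notin V\cup Z$ we have
\begin{equation}\label{e:increment}
f_S^Z(V\cup\{y\})\le f_S^Z(V)+f_S^{Z\cup\{y\}}(V)\,.
\end{equation}
To see this, write the left side as a sum over the values $A$ of $\bA$. The terms with $y\in A$ add up to $f_S^{Z\cup\{y\}}(V)$. By \eqref{e:monotone}, the other terms add up to at most $f_S^Z(V)$.

The higher levels of the coupling control the norms $\|f\|_\beta=(\E|f(\bV)|^\beta)^{1/\beta}$ of these functions. Put $\zeta=\lambda e^{-\alpha}$.

\begin{lemma}\label{l:moment}
For disjoint $S,Z\subseteq X$,
\[
\|f_S^Z\|_\beta^\beta\le\frac{\PP(S\cup Z\subseteq\bA)}{v^Z}\,(q^S)^\alpha\,\zeta^{\beta|S|}\,.
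\]
\end{lemma}

\begin{proof}
Let $E$ be the event $\{S\subseteq\bT,\ Z\subseteq\bA\}$, and let $\Psi=\prod_{x\in S}4^{\xi_x}$. If $\bV\cap S=\emptyset$, then \eqref{e:xi} gives
\[
\E[\Psi^{-1}\mid\bV]\le\prod_{x\in S}\sum_{j\ge1}2^{-j}Lq_x=L^{|S|}q^S\,.
\]
If $\bV\cap S\ne\emptyset$, then $\PP(E\mid\bV)=0$. In both cases H\"older's inequality yields
\[
\PP(E\mid\bV)^\beta\le\E[\one_E\Psi^\alpha\mid\bV]\,\big(L^{|S|}q^S\big)^\alpha\,.
\]
The law of $\bV\cup Z$ is the law of $\bV$ conditioned on $Z\subseteq\bV$, an event of probability $v^Z$. Therefore
\begin{equation}\label{e:holder}
\|f_S^Z\|_\beta^\beta\le\frac{\E[\one_E\Psi^\alpha]}{v^Z}\,\big(L^{|S|}q^S\big)^\alpha\,.
\end{equation}

On $E$, compatibility gives $1\le\xi_x\le\tau_x$ for all $x\in S$. For $x\in\bA$, since $\alpha\le1/150$,
\[
\E\big[4^{\alpha\tau_x}\one\{\tau_x\ge1\}\,\big|\,\bA,\bB\big]
\le\frac{\sum_{j\ge1}2^{-j}4^{\alpha j}}{1+s\one\{x\in\bB\}}
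=\frac{4^\alpha/(2-4^\alpha)}{1+s\one\{x\in\bB\}}
\le\frac{e^{4\alpha}}{1+s\one\{x\in\bB\}}\,.
\]
Using the conditional independence of the $\tau_x$, and then \eqref{e:B}, we obtain
\[
\E[\one_E\Psi^\alpha]\le\PP(S\cup Z\subseteq\bA)\,e^{(4\alpha-\gamma s(1-s))|S|}\,.
\]
Substitute this in \eqref{e:holder}. The lemma follows because, by \eqref{e:constants},
\[
\alpha(4+\log L)-\gamma s(1-s)=\log\lambda-2\alpha=\log\zeta-\alpha\le\beta\log\zeta\,,
\]
where the last step uses $\log\zeta\ge-1$.
\end{proof}

\subsection{A one-sided hypercontractive inequality}\label{ss:hyper}

Given $\bU$, the set $\bV$ retains each element of $\bU$ independently with probability $\rho$. We want to bound moments of order about $1/\rho$ of $\E[f(\bV)\mid\bU]$ in terms of $\|f\|_\beta$. For sparse $\bU$ this is impossible in general, since $f$ may jump upward when a rare element is present. The next lemma shows that upward jumps are the only obstruction.

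\begin{lemma}\label{l:hyper}
Let $\kappa\in(0,1]$ and $r\ge2$ satisfy $r\rho\le\alpha\kappa/6$. Let $(f^Z)_{Z\subseteq X}$ be nonnegative functions on $2^X$ such that $f^Z(V)$ depends only on $V\setminus Z$, and
\[
f^Z(V\cup\{y\})\le f^Z(V)+f^{Z\cup\{y\}}(V)\qquad\text{whenever }y\notin V\cup Z\,.
\]
Then
\[
\E\Big[\E\big[f^\emptyset(\bV)\mid\bU\big]^r\Big]\le\sum_{Z\subseteq X}u^Z\kappa^{r|Z|}\,\|f^Z\|_\beta^r\,.
\]
\end{lemma}

\begin{proof}
We first show that for $y\in X$ and $a,b\ge0$,
\begin{equation}\label{e:twopoint}
(1-u_y)a^r+u_y\big((1-\rho)a+\rho b\big)^r
\le\big((1-v_y)a^\beta+v_yb^\beta\big)^{r/\beta}+u_y\kappa^r(b-a)_+^r\,.
\end{equation}
If $a=0$, this follows from $\rho\le\kappa$. Otherwise scale so that $a=1$ and $b=1+h$, with $h\ge-1$. By Bernoulli's inequality, the first term on the right is at least $1+(r/\beta)v_y((1+h)^\beta-1)$. Since $v_y=\rho u_y$, it suffices to prove
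\[
(1+\rho h)^r-1\le r\rho\,\frac{(1+h)^\beta-1}{\beta}+\kappa^rh_+^r\,.
\]
If $h\ge2/\kappa$, this holds because $1+\rho h\le\kappa h$. If $-1\le h\le2/\kappa$, then $|r\rho h|\le1$, so the left side is at most $e^{r\rho h}-1\le r\rho(h+r\rho h^2)$. In the same range, Taylor's theorem gives
\[
\frac{(1+h)^\beta-1}{\beta}\ge h+\frac\alpha2\Big(\frac3\kappa\Big)^{\alpha-1}h^2
\ge h+\frac{\alpha\kappa}6h^2\ge h+r\rho h^2\,.
\]
This proves \eqref{e:twopoint}.

We now induct on $|X|$, the case $X=\emptyset$ being trivial. Fix $y\in X$ and put $X'=X\setminus\{y\}$. For $Z,V\subseteq X'$ let
\[
f_0^Z(V)=f^Z(V)\,,\qquad f_1^Z(V)=f^Z(V\cup\{y\})\,,
\]
and let $a_Z,b_Z$ be the $\beta$-norms of these two functions on $2^{X'}$. The families $(f_0^Z)$ and $((1-\rho)f_0^Z+\rho f_1^Z)$ both satisfy the hypotheses on $X'$. Apply the induction hypothesis to the first when $y\notin\bU$, and to the second when $y\in\bU$. Together with the triangle inequality, this gives
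\[
\E\Big[\E\big[f^\emptyset(\bV)\mid\bU\big]^r\Big]
\le\sum_{Z\subseteq X'}u^Z\kappa^{r|Z|}
\Big[(1-u_y)a_Z^r+u_y\big((1-\rho)a_Z+\rho b_Z\big)^r\Big]\,.
\]
Now $(1-v_y)a_Z^\beta+v_yb_Z^\beta=\|f^Z\|_\beta^\beta$, and the hypothesis at $y$ implies $b_Z\le a_Z+\|f^{Z\cup\{y\}}\|_\beta$. By \eqref{e:twopoint}, the bracket is at most $\|f^Z\|_\beta^r+u_y\kappa^r\|f^{Z\cup\{y\}}\|_\beta^r$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Use the coupling of Lemma~\ref{l:monotone}. Since $\bW$ is independent of $(\bA,\bV)$,
\[
F_S:=\PP(S\subseteq\bT\mid\bU)=\E\big[f_S^\emptyset(\bV)\mid\bU\big]\,.
\]
Call a nonempty set $S$ \emph{heavy} if $F_S>\theta_S$, where $\theta_S=\ell_S\lambda^{|S|}q^S$. Whether $S$ is heavy is determined by $\bU$. Put $\bA^+=\bT$ if $\bT$ contains no heavy set, and $\bA^+=\emptyset$ otherwise. A heavy set is never contained in $\bA^+$, and any other nonempty $S$ has $\PP(S\subseteq\bA^+\mid\bU)\le F_S\le\theta_S$. This proves (ii).

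For (i), set
\[
r=\frac z\alpha\ge\frac1\alpha\ge150\,,\qquad K=\frac{2L}{\gamma s}\,,\qquad\kappa=\frac1{4K}\,,
\]
so that $r\rho=\alpha\kappa/6$. By a union bound, \eqref{e:increment} and Lemma~\ref{l:hyper},
\begin{equation}\label{e:union}
\PP(\bA^+\ne\bT)\le\sum_{S\ne\emptyset}\E\big[F_S\one\{F_S>\theta_S\}\big]
\le\sum_{S\ne\emptyset}\frac{\E F_S^r}{\theta_S^{r-1}}
\le\sum_{S\ne\emptyset}\ \sum_{Z\subseteq X\setminus S}
\frac{u^Z\kappa^{r|Z|}\|f_S^Z\|_\beta^r}{\theta_S^{r-1}}\,.
\end{equation}
From \eqref{e:spread} we have $\PP(S\cup Z\subseteq\bA)\le\ell_Sq^SL^{|Z|}q^Z$, and from \eqref{e:densities} we have $Lq/v\le K$. Since $K,\ell_S\ge1$, Lemma~\ref{l:moment} implies
\[
\|f_S^Z\|_\beta\le K^{|Z|}\ell_Sq^S\zeta^{|S|}\,.
\]
Use this bound for $\|f_S^Z\|_\beta^{r-\beta}$, and Lemma~\ref{l:moment} itself for $\|f_S^Z\|_\beta^\beta$. As $\alpha+r-\beta=r-1$, the result is
\[
\|f_S^Z\|_\beta^r\le\frac{\PP(S\cup Z\subseteq\bA)}{v^Z}\,K^{(r-1)|Z|}\,(\ell_Sq^S)^{r-1}\,\zeta^{r|S|}\,.
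\]
Hence the term of \eqref{e:union} indexed by $(S,Z)$ is at most
\[
\PP(S\cup Z\subseteq\bA)\,\big(\zeta^r\lambda^{1-r}\big)^{|S|}\,\Big(\frac{\kappa^rK^{r-1}}{\rho}\Big)^{|Z|}\,.
\]
Both bases are at most $e^{-z}$, because
\[
\zeta^r\lambda^{1-r}=\lambda e^{-z}\,,\qquad
\frac{\kappa^rK^{r-1}}\rho=\frac{24r}{\alpha}\,4^{-r}\le24r^24^{-r}\le e^{-r}\le e^{-z}\,.
\]
Summing over disjoint $S,Z\subseteq\bA$ with $S\ne\emptyset$, we conclude that
\[
\PP(\bA^+\ne\bT)\le\E\big[(1+2e^{-z})^{|\bA|}\big]-1\le\exp(2ke^{-z})-1\,.
\]
This is at most $4ke^{-z}$ when $2ke^{-z}\le1$, and otherwise (i) is trivial.
\end{proof}

\subsection{Proof of the main theorems}\label{ss:iterate}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
An element with $q_x=0$ almost surely lies outside $\bA$ and can be coupled separately, so assume $q>0$. Take $s=\epsilon/5$ and $z=c\epsilon^6\gamma^4L^{-2}t$. We may assume $z\ge1$, since otherwise $\delta>1$.

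For $i\ge0$, let $v^{(i)},u^{(i)},w^{(i)}$ be given by \eqref{e:densities}, with $(\lambda^iq,\,z+i)$ in place of $(q,z)$. The inequality $1-e^{-h}\ge h/(1+h)$ and the bound $s\le1/5$ give
\[
\frac{\gamma s}{1-\lambda}\le\frac{1+s}{1-2s}\le1+5s=1+\epsilon\,.
\]
Consequently
\begin{equation}\label{e:cost}
\sum_{i\ge0}v^{(i)}\le\sum_{i\ge0}\gamma s\lambda^iq\le(1+\epsilon)q\,.
\end{equation}
Also $\sum_i(z+i)\lambda^i\le z/(1-\lambda)^2\le4z/(\gamma s)^2$ and $(6+\log L)^2\le36L$. For $c=10^{-9}$ it follows that
\begin{equation}\label{e:reserve}
\sum_{i\ge0}u^{(i)}\le\frac{192Lz}{(\alpha\gamma s)^2}\,q
\le\frac{192\cdot36\cdot5^6L^2z}{\gamma^4\epsilon^6}\,q\le tq\le p\,.
\end{equation}
In particular $u^{(i)}\le1$ for all $i$.

We construct the rounds inductively, starting from $\bA_0=\bA$. Suppose that $|\bA_i|\le k$, and that $\bA_i$ is $(\lambda^iq,m,L)$-spread conditionally on $\bU_{<i}=(\bU_0,\ldots,\bU_{i-1})$. For each value of $\bU_{<i}$, apply Theorem~\ref{thm:round} to the conditional law of $\bA_i$, with parameters $(\lambda^iq,\,z+i)$. This specifies a law for $\bV_i$ given $(\bU_{<i},\bA_i)$. Sample $\bV_i$ from it using fresh randomness. Then sample $\bW_i\sim\Q_{w^{(i)}}$ independently of everything so far, and set
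\[
\bU_i=\bV_i\cup\bW_i\,,\qquad\bA_{i+1}=\bA_i^+\,.
\]
Part (ii) of Theorem~\ref{thm:round} allows the induction to continue.

By construction, $\bA,\bW_0,\bW_1,\ldots$ are independent. The sets $\bU_0,\bU_1,\ldots$ are also independent of one another, because the law of $\bU_i$ given $\bU_{<i}$ is always $\Q_{u^{(i)}}$.

Stop after $N$ rounds. By \eqref{e:reserve} we have $\sum_iw^{(i)}\le p$. We can therefore choose a set $\bW_*$ with a product law, independent of everything else, such that $\bW=\bW_*\cup\bigcup_{i<N}\bW_i$ has law $\Q_p$. This set is independent of $\bA$. The set $\bY=\bW_*\cup\bigcup_{i<N}\bU_i$ has a product law $\Q_{p'}$, and by \eqref{e:cost},
\[
1-p'=(1-p)\prod_{i<N}\big(1-v^{(i)}\big)\ge(1-p)\big(1-(1+\epsilon)q\big)\,.
\]
Thus $\bY\preceq_0\Q_{p+(1+\epsilon)(1-p)q}$.

If $\bA_{i+1}=\bA_i\setminus\bV_i$ for all $i<N$ and $\bA_N=\emptyset$, then $\bA\cup\bW\subseteq\bY$. By part (i) of Theorem~\ref{thm:round} and the spread bound for singletons in $\bA_N$,
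\[
\PP(\bA\cup\bW\not\subseteq\bY)\le\sum_{i\ge0}4ke^{-z-i}+\lambda^N\sum_xq_x
\le7ke^{-z}+\lambda^N|X|\,.
\]
The couplings of two fixed laws on $2^X$ form a compact set, so letting $N\to\infty$ proves the theorem.
\end{proof}

The last deduction absorbs the sets in reverse order, as in \cite[Proposition~4.4]{Tran}. Here the density of the noise is also allowed to depend on the past.

\begin{proof}[Proof of Theorem~\ref{thm:union}]
We may assume $p\le1$. Let $t=c^{-1}\epsilon^{-6}\log(7k/\delta)$. For $0\le i\le N$ put
\[
p_i=p-(1+\epsilon)\sum_{j\le i}q_j\ \ge\ t\bar q\,,
\qquad
\bY_i=\bA_1\cup\cdots\cup\bA_i\cup\bW^{(i)}\,,
\]
where $\bW^{(i)}$ has law $\Q_{p_i}$ conditionally on $\cH_N$.

Fix $i\ge1$ and condition on $\cH_{i-1}$. Then $p_i$, $p_{i-1}$ and $\bA_1,\ldots,\bA_{i-1}$ are fixed, and $\bW^{(i)}$ is independent of $\bA_i$. Also $p_i\ge tq_i$ and $p_{i-1}=p_i+(1+\epsilon)q_i$. Theorem~\ref{thm:general}, with $m=k_i$ and $L=1$, gives
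\[
\bA_i\cup\bW^{(i)}\preceq_{\delta k_i/k}\Q_{p_{i-1}}\,.
\]
Adding $\bA_1\cup\cdots\cup\bA_{i-1}$ to both sides and averaging over $\cH_{i-1}$, we get $\bY_i\preceq_{\delta k_i/k}\bY_{i-1}$. Hence $\bY_N\preceq_\delta\bY_0$. Since $\bY_N\supseteq\bigcup_i\bA_i$ and $\bY_0\sim\Q_p$, the proof is complete.
\end{proof}

\section{Comments}\label{s:comments}

\subsection{Comparison with earlier arguments}

The planted model, and the device of restarting from the conditional law of the uncovered set, come from \cite{MNSZ}. There the uncovered set is spread because it lies inside a copy of the signal that is independent of the noise. That argument preserves $q$ but gives no improvement in it. In Theorem~\ref{thm:round} the improvement comes from conditioning on less: we reveal $\bV\cup\bW$ without revealing which of its points belong to $\bV$.

Li \cite{Li} introduced a signed kernel to solve the fractional form of Talagrand's discrete convexity problem. Fang and Wang \cite{FW} adapted it to show that an independent thinning of a spread set is dominated by a product measure. Their theorem is the model for Lemma~\ref{l:coupling}, and corresponds to two levels and $m=k$. It does not describe the discarded part of the signal given the dominating set. The additional levels and Lemma~\ref{l:monotone} supply this information.

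The form of Lemma~\ref{l:hyper}, with a correction term for each set of coordinates, follows the hypercontractive inequality for global functions of Keevash, Lifshitz, Long and Minzer \cite{KLLM}. Hypercontractivity under sign conditions on the derivatives appears, on Poisson space, in work of Nourdin, Peccati and Yang \cite{NPY}. The version needed here charges only upward jumps, starts from an exponent close to $1$, and reaches moments of order $1/\rho$. The last feature is what makes a single factor of $\log k$ sufficient.

\subsection{Sharpness, and the direct second moment method}\label{ss:sharp}

Let $X$ consist of $k$ disjoint blocks of size $1/q$, and let $\bA$ contain an independent uniform point of each block. This set is $q$-spread.

A sample from $\Q_{p'}$ meets every block with probability at most $\exp(-k(1-p')^{1/q})$. If $p'\le\min\{1/2,\,(q\log k)/4\}$, this is at most $e^{-\sqrt k}$, whereas $\bA\cup\bW$ always meets every block. So an increment of order $q$ requires noise of order $q\log k$.

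Next, let $p'=p+(1-\epsilon)(1-p)q$. The mean of $|\bA\cup\bW|$ exceeds the mean size under $\Q_{p'}$ by $\epsilon(1-p)k$, and both variances are at most $k(1+p/q)$. Suppose that $\epsilon$ is fixed, $p\le1/2$, and $p/q=o(k)$ as $k\to\infty$. By Chebyshev's inequality, every coupling then fails with probability tending to one. Hence the constant in the increment of Theorem~\ref{thm:main} is optimal. We have not determined the best constant in front of $q\log k$, and we do not expect the power $\epsilon^6$ to be optimal.

In the same example, the likelihood ratio of the planted model to $\Q_p$ has second moment
\[
\E\,p^{-|\bA\cap\bA'|}=\Big(1+\frac{(1-p)q}p\Big)^k\,,
\]
where $\bA'$ is an independent copy of $\bA$. For $p\le1/2$ this stays bounded only if $p/q$ is at least of order $k$. The one-sided comparison of Theorem~\ref{thm:main} holds already when $p/q$ is of order $\log k$.

\subsection{The example of perfect matchings}

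Perfect matchings are used in \cite{MNSZ} to show that the untruncated second moment diverges at $p\asymp(\log n)/n$. In fact a perfect matching planted in $G(n,p)$ remains detectable up to $p$ of order $n^{-1/2}$, even when the null density is adjusted to match the expected number of edges \cite{AALRS}. The next corollary shows that, once $p\ge C_\epsilon(\log n)/n$, enlarging this adjustment by a factor $1+\epsilon$ makes the null model dominate the planted one with high probability.

\begin{corollary}\label{c:matching}
Fix $d\ge2$ and $\epsilon\in(0,1]$. There is a constant $C$ such that the following holds for all large $n$ divisible by $d$. Let $\bA$ be a uniformly random perfect matching of the complete $d$-uniform hypergraph on $n$ vertices, and let $q_*=\binom{n-1}{d-1}^{-1}$ be the probability that it contains a given edge. If $Cq_*\log n\le p\le1$ and $\bW\sim\Q_p$ is independent of $\bA$, then
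\[
\bA\cup\bW\ \preceq_{1/n}\ \Q_{p+(1+\epsilon)(1-p)q_*}\,.
\]
\end{corollary}

\begin{proof}
Let $k=n/d$ and $g(h)=\binom{dh-1}{d-1}$, so that $h^{d-1}\le g(h)\le(dh)^{d-1}$ for integers $h\ge1$. If $S$ is a matching, then
\[
\PP(S\subseteq\bA)=\prod_{i=0}^{|S|-1}\frac1{g(k-i)}\,,
\]
and otherwise this probability is zero. Choose $\gamma_0\in(0,1/2)$ with $(1-\gamma_0)^{1-d}<1+\epsilon/3$. Put $m=\lceil\gamma_0k\rceil$, $h=k-m$ and $q=1/g(h)$. For large $n$ we have $q\le(1+\epsilon/3)q_*$.

Each of the first $m$ factors above is at most $q$. Since $h(h-1)\cdots(h-j+1)\ge(h/e)^j$, the product of the next $j$ factors is at most
\[
q^j\prod_{i=0}^{j-1}\Big(\frac{dh}{h-i}\Big)^{d-1}\le\big((de)^{d-1}q\big)^j\,.
\]
Thus $\bA$ is $(q,m,(de)^{d-1})$-spread. Apply Theorem~\ref{thm:general} with $\epsilon/3$ in place of $\epsilon$ and $t=p/q\ge(C/2)\log n$. We have $(1+\epsilon/3)^2\le1+\epsilon$, and the error is at most $1/n$ when $C$ is large.
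\end{proof}

For properties invariant under relabeling the vertices, the matching may as well be fixed. So in this range of $p$, adding a perfect matching to the random hypergraph helps no increasing property more than raising the edge density by $(1+\epsilon)q_*$ does, up to an error of $1/n$ in probability.

\end{document}
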